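\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{C}(F)}
\newcommand{\SF}{\mathcal{S}(F)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{A Short Proof of Cubical Duality for the Canonical\\
Polyhedral Complex of a ReLU Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
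We give a short proof of Masden's theorem that the canonical polyhedral
complex of a generic, supertransversal ReLU network is dual to a pure
subcomplex of a hypercube. We show that the theorem follows in one step of
linear algebra from the fact that exactly $k$ neurons vanish on a cell of
codimension $k$. The proof needs no multiplication of sign sequences and no
analysis of the edges at a vertex, and it applies to first layers of any
width. It also shows that, for an arbitrary ReLU network, the sign sequences
form a subcomplex of the hypercube if and only if this dimension count holds.
\end{abstract}

\section{Introduction}

The neurons of a fully-connected ReLU network $F$ cut its input space into
the cells of the canonical polyhedral complex $\CF$ of Grigsby and Lindsey
\cite{gl}. If there are $N$ neurons, their signs label each cell by an
element of $\{-1,0,1\}^N$, and the same labels name the faces of the cube
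$[-1,1]^N$. Masden \cite[Theorem 20 and Lemma 21]{masden} proved that for
generic, supertransversal networks the labels which occur form a pure
subcomplex of the cube, dual to $\CF$. This is what allows her algorithm to
recover the whole complex from its vertices.

The substance of the theorem is an existence statement: if a sign sequence
$\sigma$ occurs, then so does every sequence $\tau$ obtained by filling in
some of its zeros. For a generic hyperplane arrangement one proves this by
solving a linear system. In a deep network the hypersurfaces bend where they
meet, so no single linear system describes a neighborhood of the cell.

We let the target $\tau$ choose the system. Freezing every ReLU in the state
prescribed by $\tau$ gives an affine network, whether or not $\tau$ is known
to occur. This affine network still cuts out the cell of $\sigma$ exactly,
with one equation for each zero of $\sigma$. The codimension of that cell
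equals the number of zeros, so the equations are independent. We can
therefore perturb their values in any directions we like, and in particular
we can reach a point with sign sequence $\tau$.

The contributions of this paper are the following.
\begin{itemize}
\item We prove the duality theorem in full (Theorem \ref{thm:main}),
including injectivity of the labeling, face relations, dimensions and purity.
The only facts quoted are the textbook descriptions of the faces and minimal
faces of a convex polyhedron.
\item We show that the dimension count is necessary as well as sufficient,
and that for any fixed weights it holds for all biases outside finitely many
hyperplanes (Proposition \ref{prop:exact}).
\end{itemize}

\section{Related work}

The proof in \cite{masden} has the following steps, in the numbering of the
arXiv version. Three inductions over layers establish injectivity of the
labeling (Theorem 14), the dimension count (Lemma 16), and closure of the
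sign sequences under a product (Lemma 18). The last of these rests on a lemma
about transverse maps of polyhedral complexes (Lemma 17) and on a lemma from
\cite{grunert}. The product then gives the face relations (Lemma 19).
Finally, Theorem 20 takes the existence of vertices from \cite{glm}, finds
all $2n_0$ edges at a vertex by considering an earliest neuron at which one
is missing, and multiplies edges to obtain the remaining cells. We keep the
dimension count, and our proof of it is Masden's argument in condensed form.
All the other steps are replaced by uses of one identity, Lemma
\ref{lem:freeze}.

Sign sequences have since been used to extract the complex \cite{berzins}, to
study its adjacency graph \cite{gb}, and to study identifiability
\cite{glr,gm}. In \cite{berzins,gb} the cells are followed as neurons are
added or removed one at a time. Our argument does not carry the cubical
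structure through any induction.

Freezing an activation pattern is a standard device, and we claim no novelty
for Lemma \ref{lem:freeze}. Versions of it underlie the convexity of
activation regions in \cite{hr}, the signature domains of Griewank
\cite{griewank}, and the work of Hinz and van de Geer \cite{hvg}. The closest
precedents for our main step are in nonsmooth optimization. The proof of
\cite[Proposition 4.1]{gbrs} obtains all nearby sign patterns from linear
independence when there is one layer of kinks. Nested kinks are treated by
Griewank and Walther \cite{gw}, using the triangular structure of the
abs-normal form, and \cite{hvg} describes the $2n_0$ axes at a regular vertex
of a deep network. In those works linear independence is a hypothesis. The
observation we add is that Masden's dimension count supplies it for all the
neighboring frozen networks at once, with no comparison of their matrices,
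because they all cut out the same cell.

\section{The sign sequence cubical complex}

This section states the results and illustrates the argument. The numbering
is that of the Appendix, which contains the definitions and complete proofs.

\subsection{Preliminaries}

Let $F$ have input dimension $n_0$ and first layer of width $n_1$. We collect
the pre-activations of its $N$ neurons into a map $f:\R^{n_0}\to\R^N$, and
write $s=\sgn f$ (Definition \ref{def:network}). For sign sequences,
$\sigma\preceq\tau$ means that $\tau$ agrees with $\sigma$ wherever $\sigma$
is nonzero. The cells of $\CF$ are the nonempty sets
$\{x:s(x)\preceq\tau\}$ (Definition \ref{def:complex}), and $Q_\sigma$ is the
face of $[-1,1]^N$ with center $\sigma$. The terms \emph{generic} and
\emph{supertransversal} have the same meaning as in \cite{masden}
(Definition \ref{def:generic}).

\subsection{Duality through frozen networks}

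Let $f^\tau$ be the affine map obtained from $f$ by freezing the ReLUs
according to $\tau$ (Definition \ref{def:frozen}). Lemma \ref{lem:freeze}
says that
\[
s(x)=\sigma \iff \sgn f^\tau(x)=\sigma
\qquad\text{whenever }\sigma\preceq\tau .
\]
With $\tau$ fixed and $\sigma$ varying, this lists the faces of a cell. In
particular $s$ takes a constant value $s(C)$ on the interior of each cell $C$
(Lemma \ref{lem:faces}). With $\sigma$ fixed and $\tau$ varying, it combines
with the dimension count (Lemma \ref{lem:count}) to produce all the cells
around a cell. Together these give the theorem.

\begin{mainthm}[Masden]
Let $F$ be generic and supertransversal. The cubes $Q_{s(C)}$, for $C\in\CF$,
form a pure subcomplex $\SF$ of $[-1,1]^N$ of dimension $\min(n_0,n_1)$. The
map $C\mapsto Q_{s(C)}$ is an anti-isomorphism of face posets, taking cells
of codimension $k$ to cubes of dimension $k$.
\end{mainthm}

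The case proved in \cite{masden} is $n_1\ge n_0$, where the dimension is
$n_0$.

For an example, take
$f(x)=\bigl(x_1,\;x_2,\;\relu(x_1)+\relu(x_2)-1\bigr)$. The vertex $(0,1)$
has sign sequence $\sigma=(0,1,0)$. For $\tau\succeq\sigma$, the frozen
equations of this vertex are
\[
x_1=x_1+x_2-1=0\quad\text{if }\tau_1=1,
\qquad\qquad
x_1=x_2-1=0\quad\text{otherwise}.
\]
The systems differ, but each defines the same point, so each has rank two. To
realize $\tau=(1,1,-1)$, we solve $x_1=t$ and $x_1+x_2-1=-t$. The solution is
$(t,1-2t)$, where $f=(t,1-2t,-t)$ has the required signs for $0<t<1/2$.

\subsection{Consequences of the argument}

The reconstruction of $\CF$ from its vertices, the duality of the mod-two
boundary maps, and the product of sign sequences follow at once for generic,
supertransversal networks (Corollary \ref{cor:vertices}). The product is
stated in \cite{masden} without assuming genericity; we neither need nor
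reprove that version.

The argument also identifies exactly when the sign sequences form a
subcomplex of the cube, and gives a direct proof that they almost always do
(Proposition \ref{prop:exact}). This proposition is a supplement and is not
used to prove the theorem.

\section{Conclusion and further directions}

Cubical duality for a ReLU network is equivalent to a count of dimensions,
and supertransversality serves only to verify that count. For networks where
the count fails, Lemma \ref{lem:freeze} still shows that the cells around a
given cell correspond to the solvable members of an explicit family of linear
systems. It would be interesting to know which posets arise in this way at a
degenerate vertex, for instance when a training path crosses one of the
hyperplanes of Proposition \ref{prop:exact}.

\appendix

\section{Mathematical Background and Proofs}

\subsection{Mathematical Background}

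Cells and faces are nonempty, and a polyhedron counts as a face of itself.
The interior $P^\circ$ of a polyhedron is taken in its affine span. The rank
of an affine map is that of its linear part. Both $\sgn$ and
$\relu(t)=\max(0,t)$ act on vectors coordinatewise.

For $\sigma,\tau\in\{-1,0,1\}^N$, put $Z(\sigma)=\{a:\sigma_a=0\}$, and write
$\sigma\preceq\tau$ if $\sigma_a\in\{0,\tau_a\}$ for all $a$. The faces of
the cube are the sets
\[
Q_\sigma=\{u\in[-1,1]^N: u_a=\sigma_a\text{ for all }a\notin Z(\sigma)\}.
\]
We have $\dim Q_\sigma=|Z(\sigma)|$, and the faces of $Q_\sigma$ are the
$Q_\tau$ with $\tau\succeq\sigma$. So a set of sign sequences indexes a
subcomplex of the cube exactly when it is closed upward under $\preceq$.

\begin{defn}\label{def:network}
A \textbf{ReLU network} $F$ consists of affine maps
$A_i:\R^{n_{i-1}}\to\R^{n_i}$ for $1\le i\le m$. With $F_i=\relu\circ A_i$,
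it computes $A_m\circ F_{m-1}\circ\dots\circ F_1$. Its \textbf{node maps} are
the $N=n_1+\dots+n_m$ coordinates of the maps
$A_i\circ F_{i-1}\circ\dots\circ F_1$. We list them layer by layer as
$f=(f_1,\dots,f_N)$ and put
\[
s(x)=\sgn f(x),\qquad U_\sigma=s^{-1}(\sigma),\qquad
\Sigma(F)=s(\R^{n_0}).
\]
The network consisting of $A_i,\dots,A_m$ is denoted $F^{(i)}$.
\end{defn}

The output is counted among the nodes. Since $n_m$ is arbitrary, the
convention which records only hidden nodes is also covered, by deleting the
last affine map.

\begin{defn}[cf.\ \cite{gl} and {\cite[Definition 7]{masden}}]
\label{def:complex}
Let $R^{(i)}$ be the complex of the hyperplane arrangement of $A_i$. Its
cells are the nonempty sets $\{y\in\R^{n_{i-1}}:\sgn A_i(y)\preceq\rho\}$,
for $\rho\in\{-1,0,1\}^{n_i}$. The cells of the \textbf{canonical polyhedral
complex} $\CF$ are the nonempty sets
$\bigcap_{i=1}^m(F_{i-1}\circ\dots\circ F_1)^{-1}(R_i)$ with
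$R_i\in R^{(i)}$. Concatenating the sequences $\rho$, we see that these are
the nonempty sets
\[
C_\tau=\{x\in\R^{n_0}:s(x)\preceq\tau\},\qquad\tau\in\{-1,0,1\}^N .
\]
\end{defn}

\begin{defn}[cf.\ {\cite[Definitions 9--11]{masden}}]\label{def:generic}
The network $F$ is \textbf{generic} if, for every $i$, the common zero set of
any $k$ coordinates of $A_i$ has codimension $k$ when $k\le n_{i-1}$ and is
empty otherwise. It is \textbf{supertransversal} if, for every $i<m$ and all
cells $R\in R^{(i)}$ and $C\in\mathcal{C}(F^{(i+1)})$, the restriction of
$F_i$ to $R^\circ$ is transverse to $C^\circ$.
\end{defn}

These restrictions are affine, so transversality is a linear condition. Let
$V$ and $U\subseteq\R^n$ be relatively open convex sets with direction spaces
$TV$ and $TU$. An affine map $h:V\to\R^n$ is transverse to $U$ if $h^{-1}(U)$
is empty or the induced linear map $TV\to\R^n/TU$ is onto. The kernel of this
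map is the direction space of a nonempty $h^{-1}(U)$. Hence a nonempty
transverse preimage has the same codimension in $V$ as $U$ has in $\R^n$.

We quote two standard facts \cite[Chapter 8]{schrijver}. Let $g:\R^n\to\R^N$
be affine, and suppose that the polyhedron $P=\{x:\sgn g(x)\preceq\tau\}$ is
nonempty.
\begin{itemize}
\item[(P1)] The faces of $P$ are the sets $\{\sgn g\preceq\sigma\}$, where
$\sigma$ runs over the values taken by $\sgn g$ on $P$. The interior of such
a face is $\{\sgn g=\sigma\}$. (This is the usual description of a face by
its tight inequalities.)
\item[(P2)] Each minimal face of $P$ is a translate of the kernel of the
linear part of $g$, and so has codimension $\rank g$ in $\R^n$.
\end{itemize}

\subsection{Frozen Networks and Proofs}

\begin{defn}\label{def:frozen}
For any $\tau\in\{-1,0,1\}^N$, replace the ReLU at node $a$ by the identity
if $\tau_a=1$, and by the zero map otherwise. The node maps of this
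\textbf{frozen network} form an affine map $f^\tau:\R^{n_0}\to\R^N$.
\end{defn}

The first two lemmas hold for every network.

\begin{lemma}\label{lem:freeze}
If $\sigma\preceq\tau$, then $U_\sigma=\{x:\sgn f^\tau(x)=\sigma\}$.
\end{lemma}

\begin{proof}
Suppose that either $f(x)$ or $f^\tau(x)$ has sign sequence $\sigma$. Since
$\sigma_a\in\{0,\tau_a\}$, the ReLU at node $a$ and its replacement agree on
numbers of sign $\sigma_a$. So if $f(x)$ and $f^\tau(x)$ agree in one layer,
they agree in the next. In the first layer both equal $A_1(x)$. Hence
$f(x)=f^\tau(x)$.
\end{proof}

\begin{lemma}\label{lem:faces}
The map $\sigma\mapsto C_\sigma$ is an isomorphism from
$(\Sigma(F),\preceq)$ to the face poset of $\CF$, and
$C_\sigma^\circ=U_\sigma$ for $\sigma\in\Sigma(F)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:freeze}, a cell $C_\tau$ is the polyhedron
$\{\sgn f^\tau\preceq\tau\}$, and (P1) then says that its faces are the
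$C_\sigma$ with $\sigma\in\Sigma(F)$ and $\sigma\preceq\tau$, with interiors
$U_\sigma$. The map is onto because each cell is a face of itself, and
one-to-one because the $U_\sigma$ are disjoint. The list of faces shows that
the two orders correspond.
\end{proof}

We write $s(C)$ for the value of $s$ on $C^\circ$. The next lemma is the only
place where supertransversality is used. Its proof follows
\cite[Lemma 16]{masden}.

\begin{lemma}\label{lem:count}
If $F$ is generic and supertransversal, then
\begin{equation}\label{eq:count}
\codim U_\sigma=|Z(\sigma)|\qquad\text{for all }\sigma\in\Sigma(F).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $m$. Write $\sigma=(\rho,\sigma')$, where $\rho$ consists
of the signs in the first layer. The set $V=\{\sgn A_1=\rho\}$ is the
interior of a cell of $R^{(1)}$, and has codimension $|Z(\rho)|$ by
genericity. This settles $m=1$.

For $m>1$, the network $F^{(2)}$ is again generic and supertransversal. The
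set $U'\subseteq\R^{n_1}$ where it has sign sequence $\sigma'$ is the
interior of a cell by Lemma \ref{lem:faces}, and has codimension
$|Z(\sigma')|$ by induction. Thus $U_\sigma=(F_1|_V)^{-1}(U')$ is a nonempty
transverse preimage. It has codimension $|Z(\sigma')|$ in $V$, and so
codimension $|Z(\rho)|+|Z(\sigma')|=|Z(\sigma)|$ in $\R^{n_0}$.
\end{proof}

\begin{theorem}[Masden]\label{thm:main}
Let $F$ be generic and supertransversal. The cubes $Q_{s(C)}$, for $C\in\CF$,
form a pure subcomplex $\SF$ of $[-1,1]^N$ of dimension $\min(n_0,n_1)$. The
map $C\mapsto Q_{s(C)}$ is an anti-isomorphism of face posets, taking cells
of codimension $k$ to cubes of dimension $k$.
\end{theorem}

\begin{proof}
\emph{Subcomplex.} Let $\sigma=s(x)$ and $\tau\succeq\sigma$. We must show
that $\tau\in\Sigma(F)$. By Lemma \ref{lem:freeze}, $U_\sigma$ is a nonempty
open subset of the affine space defined by the $|Z(\sigma)|$ equations
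\[
f^\tau_a=0,\qquad a\in Z(\sigma).
\]
By \eqref{eq:count} this space has codimension $|Z(\sigma)|$, so the linear
parts of these equations are independent. Hence there is a point $y$ with
$f^\tau_a(y)=\tau_a$ for all $a\in Z(\sigma)$. Put $x_t=(1-t)x+ty$, with
$t>0$ small. For $a\in Z(\sigma)$ we have $f^\tau_a(x_t)=t\tau_a$. For every
other $a$, the number $f^\tau_a(x_t)$ keeps the nonzero sign
$\sigma_a=\tau_a$ of $f^\tau_a(x)$. So $\sgn f^\tau(x_t)=\tau$, and Lemma
\ref{lem:freeze} gives $s(x_t)=\tau$.

\emph{Duality.} The map $\sigma\mapsto Q_\sigma$ is an anti-isomorphism onto
the face poset of the cube, and $\dim Q_\sigma=|Z(\sigma)|$. So the last
sentence of the theorem restates Lemma \ref{lem:faces} and \eqref{eq:count}.

\emph{Purity.} Let $r=\rank A_1$, which equals $\min(n_0,n_1)$ by genericity.
Each $f^\tau$ factors through $A_1$ and has $A_1$ as its first block of
coordinates, so it has rank $r$. By (P2), each cell
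$C_\tau=\{\sgn f^\tau\preceq\tau\}$ has a face of codimension $r$. Dually,
each cube of $\SF$ lies in an $r$-cube of $\SF$.
\end{proof}

This completes the proof of the main theorem. We close with the consequences
mentioned in the text.

\begin{cor}\label{cor:vertices}
Let $F$ be generic and supertransversal.
\begin{enumerate}
\item If $n_1\ge n_0$, the face poset of $\CF$ is isomorphic to
$\{\tau:\tau\succeq s(v)\text{ for some vertex }v\}$, ordered by $\preceq$.
\item The mod-two boundary matrices of $\CF$ and $\SF$ are transposes of each
other.
\item The set $\Sigma(F)$ is closed under the product $\sigma\cdot\tau$ which
replaces each zero of $\sigma$ by the corresponding entry of $\tau$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), $\SF$ consists of the faces of its $n_0$-cubes, and these cubes
correspond to the vertices. For (2), $C$ is a facet of $D$ exactly when
$Q_{s(D)}$ is a facet of $Q_{s(C)}$. For (3), we have
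$\sigma\cdot\tau\succeq\sigma$.
\end{proof}

The idea of varying only the biases, used in the last part below, also
appears in \cite{hr} and \cite[Lemma 12]{masden}.

\begin{prop}\label{prop:exact}
For an arbitrary ReLU network $F$, the set $\Sigma(F)$ indexes a subcomplex
of $[-1,1]^N$ if and only if \eqref{eq:count} holds. In that case all
conclusions of Theorem \ref{thm:main} hold, with $\rank A_1$ in place of
$\min(n_0,n_1)$. For any fixed weights, \eqref{eq:count} holds for all bias
vectors $b\in\R^N$ outside a finite union of hyperplanes.
\end{prop}

\begin{proof}
The proof of Theorem \ref{thm:main} uses its hypotheses only through
\eqref{eq:count} and the value of $\rank A_1$. Conversely, suppose that
$\Sigma(F)$ is closed upward, and let $\sigma\in\Sigma(F)$. By Lemma
\ref{lem:freeze}, $U_\sigma$ is open in the solution set of $|Z(\sigma)|$
affine equations, so $\codim U_\sigma\le|Z(\sigma)|$. Filling in the zeros of
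$\sigma$ one at a time gives a chain of $|Z(\sigma)|+1$ cells starting at
$C_\sigma$, each a proper face of the next. Hence
$\codim U_\sigma\ge|Z(\sigma)|$.

Now fix the weights. For each $\sigma$ we have
$f^\sigma(x)=M_\sigma x+T_\sigma b$, where the two matrices do not depend on
$b$, and $T_\sigma$ is lower triangular with ones on the diagonal. If the
rows of $M_\sigma$ indexed by $Z(\sigma)$ are independent, then $U_\sigma$ is
empty or has codimension $|Z(\sigma)|$, by Lemma \ref{lem:freeze}. Otherwise,
choose a nonzero row vector $\lambda$ supported on $Z(\sigma)$ with
$\lambda M_\sigma=0$. Any $x\in U_\sigma$ then gives
$0=\lambda f^\sigma(x)=\lambda T_\sigma b$. Since $\lambda T_\sigma\ne0$, the
set $U_\sigma$ is empty for all $b$ outside one hyperplane. There are only
finitely many $\sigma$.
\end{proof}

\end{document}
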